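# The Exact Share-Size of Timed-Release Ramp Secret Sharing, and the Failure of Shannon Bounds beyond Ramps

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Watanabe and Shikata showed that a public time-signal can lower the threshold of a perfect secret sharing scheme without enlarging the shares. We determine how far this extends to non-perfect schemes, in which the amount of information held by any $i$ participants after the first $j$ time-signals is prescribed exactly. When every stage is a $(k,L,n)$ ramp, we find the exact trade-off among the sizes of shares and time-signals, and a closed formula for the optimal share-size. The lower bounds hold for all schemes, and linear schemes with uniform secrets over large fields attain them. One time-signal never causes redundancy, but two can, and the worst redundancy factor is exactly $2L/(L+1)$, where $L$ is the smallest ramp width. Beyond ramps, timed release can cancel almost the whole saving of non-perfect sharing. We give examples, symmetric in the participants, in which each stage alone needs shares of at most $4/n$ times the secret-size, while the timed-release scheme needs $1-\varepsilon$ times the secret-size. On these examples Shannon-type inequalities prove only $O(1/(\varepsilon n))$.

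## I. Introduction

In the threshold schemes of Shamir [1] and Blakley [2], any $k$ of $n$ participants recover a secret $S$, and fewer participants learn nothing. Every share must then have entropy at least $H(S)$. The $(k,L,n)$ ramp schemes of Blakley and Meadows [3] and Yamamoto [4] reduce this to $H(S)/L$. In exchange, the information of a coalition grows linearly, from nothing at $k-L$ participants to the whole secret at $k$.

Watanabe and Shikata [5] introduced timed-release secret sharing (TR-SS) with information-theoretic security. In their hybrid scheme, a time-server who does not know the secret broadcasts a time-signal, and the threshold drops. They showed that shares of size $H(S)$ still suffice, so timed release causes no redundancy. They also found the smallest time-signal for shares of that size.

Shorter shares are possible only if some coalitions receive partial information. We therefore ask whether timed release remains free of redundancy when the secret is disclosed gradually, to coalitions of each size, by one or more time-signals.

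**Timed Release and Non-Perfect Schemes.** For perfect schemes with minimal shares, Barwick et al. [6] bounded the broadcast needed to update a threshold. For perfect thresholds and one signal, the trade-off between share-size and signal-size follows from the work of Farràs et al. [7] on bipartite access structures, by treating the signal as a participant. Huang and Chen [8] state this trade-off explicitly and extend it to matroid ports.

Without time-signals, Farràs et al. [9] and Yoshida et al. [10] found the optimal share-size whenever the information of a coalition depends only on its size. There, Shannon-type inequalities are tight, and independent ramp schemes can be combined to meet them.

Lin et al. [11] study ramp schemes whose thresholds are raised by the participants. Miller and Chou [12] study growing access structures with a new secret at each step. In our problem one secret is protected throughout, and participants retain everything they have received. We know of no earlier determination of the share-size in this setting for non-perfect schemes.

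**Our Contribution.** A *schedule* specifies the exact fraction $\Phi_j(i)$ of $H(S)$ that $i$ participants know when they hold the first $j$ of $m$ time-signals. Put $g_j(i)=\Phi_j(i+1)-\Phi_j(i)$ and $g_{-1}=0$.

Our first result concerns schedules in which stage $j$ is a $(k_j,L_j,n)$ ramp. An explicit linear program describes the achievable sizes of shares, time-signals and the secret-key (Theorems 1 and 2). Achievability is for uniform secrets consisting of suitably many symbols of a large field. In particular, the optimal ratio of share-size to secret-size is

$$\max_{0\le i<n}\ \sum_{j=0}^{m}\max\{0,\ g_j(i)-g_{j-1}(i)\}. \tag{1}$$

Let $L=\min_j L_j$, so that the most demanding stage alone needs the ratio $1/L$. With one signal, (1) equals $1/L$. With any number of signals it is at most $2/(L+1)$, and this value occurs (Theorem 3). The absence of redundancy in [5] corresponds to $L=1$, where the two values agree. For a small example, the ramps $(3,2,3)$, $(3,3,3)$, $(2,2,3)$ each need ratio at most $1/2$, but passing through them in this order needs exactly $2/3$.

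Our second result shows that neither the factor below $2$ nor the method of proof extends to general schedules (Theorem 4). For every divisor $d\ge2$ of $n$, we give a schedule with $n-1$ signals whose stages each need ratio at most $4/n$, but whose realization needs ratio at least $1-1/d$. Ratio $1$ suffices for every schedule with rational values. Shannon-type inequalities, on which the bounds of [5], [9], [10] rest, give at most $(3d+1)/n$ for this example. For fixed $d$ they are thus off by a factor linear in $n$.

The averaging and chaining in Section II-B follow arguments in [9], [10], [13]. The main work for ramps is the construction. It uses a form of Mahler's duality between the two types of Hermite–Padé approximation [14], which we prove as needed. The lower bound of Section III uses the double Markov property [15], a known source of conditional information inequalities [16].

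**Organization of this paper.** Section II gives the model, the lower bounds and the matching construction for ramps. Section III treats general schedules. Section IV lists open questions.

**Notation.** All random variables have finite range. We write $(y)_+=\max\{y,0\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. For $X\subset\{1,\dots,n\}$, $U_X$ is the tuple of shares indexed by $X$. We abbreviate $(T_1,\dots,T_j)$ to $T_{\le j}$.

## II. Timed-Release Ramp Secret Sharing Scheme

### A. The Model and Security Definition

We use the entities of [5]: a trusted initializer $TA$, a dealer $D$, a time-server $TS$, and participants $P_1,\dots,P_n$. There are $m$ specified times, and *stage* $j$ is the period in which exactly $j$ of them have passed.

**Definition 1 (Schedule).** *A schedule consists of functions $\Phi_0,\dots,\Phi_m:\{0,\dots,n\}\to[0,1]$ such that $\Phi_j(0)=0$, $\Phi_j(n)=1$, and $\Phi_j(i)$ is nondecreasing in both $i$ and $j$. We set $g_j(i)=\Phi_j(i+1)-\Phi_j(i)$ for $0\le i<n$. It is a ramp schedule if*

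$$g_j(i)=\mathbf 1[z_j\le i<k_j]/L_j,\qquad L_j=k_j-z_j,$$

*for integers $0\le z_j<k_j\le n$.*

For ramps, monotonicity in $j$ means that both $z_j$ and $k_j$ are nonincreasing.

**Definition 2 (TR-SS).** *A TR-SS scheme with $m$ time-signals has four phases.*

a) *Initialize.* $TA$ draws a key $SK$, independent of the secret, and gives it privately to $D$ and $TS$.

b) *Share.* From the secret $S$, the key and private randomness, $D$ computes $U_1,\dots,U_n$ and gives $U_r$ privately to $P_r$.

c) *Extract.* At the $j$-th specified time, $TS$ broadcasts a function $T_j$ of $SK$.

d) *Reconstruct.* At stage $j$, a coalition $X$ uses $U_X$ and $T_{\le j}$.

**Definition 3 (Correctness and security).** *The scheme realizes a schedule if $H(S)>0$ and, for all $X$ and all $0\le j\le m$,*

$$I(S;U_X,T_{\le j})=\Phi_j(|X|)\,H(S). \tag{2}$$

**Remark 1.** The hybrid scheme of [5] has $m=1$ and $L_0=L_1=1$, with our $k_0$ in the role of its $k_2$. In [5] the server also broadcasts at unspecified times. Our lower bounds apply there by ignoring those signals. In our construction they can be taken to be independent uniform strings, which tell a coalition nothing.

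### B. Lower Bounds

**Definition 4 (Table).** *A table for a schedule is a pair of nonnegative arrays $\phi_j(i),\psi_j(i)$, indexed by $0\le j\le m$ and $0\le i<n$, which are nonincreasing in both indices and satisfy $\phi_j(i)-\psi_j(i)=g_j(i)$. For $1\le j\le m$ we put*

$$\beta_j=\sum_{i=0}^{n-1}\bigl(\phi_{j-1}(i)-\phi_j(i)\bigr).$$

We also regard $g,\phi,\psi$ as functions of the point $p=(j,i)$. A *path* is a sequence of points $p_0,p_1,\dots$ in which each step increases one coordinate by one. Its *rise* is $\sum_l (g(p_l)-g(p_{l-1}))_+$, and its *value* is $g(p_0)$ plus its rise. Let $\sigma$ be the largest value of a path.

**Theorem 1.** *For every scheme realizing a schedule, there is a table such that*

$$\frac1n\sum_{r=1}^n H(U_r)=\phi_0(0)H(S)\ge\sigma H(S),$$

$$H(T_j)\ge\beta_jH(S)\quad(1\le j\le m),\qquad H(SK)\ge\sum_{j=1}^m\beta_jH(S).$$

*For a ramp schedule, $\sigma$ equals (1).*

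We divide the proof into three lemmas.

**Lemma 1.** *Every scheme realizing the schedule gives a table with $\frac1n\sum_rH(U_r)=\phi_0(0)H(S)$ and $H(T_j\mid T_{\le j-1})\ge\beta_jH(S)$.*

*Proof.* Order the participants uniformly at random. Let $X$ consist of the first $i$, and let $r$ be the next one. Averaging over the order, define

$$\phi_j(i)=\frac{\mathbb E\,H(U_r\mid U_X,T_{\le j})}{H(S)},\qquad \psi_j(i)=\frac{\mathbb E\,H(U_r\mid U_X,T_{\le j},S)}{H(S)}.$$

Conditioning does not increase entropy, so both arrays are nonincreasing. By (2), $I(S;U_r\mid U_X,T_{\le j})=g_j(i)H(S)$, so they form a table. The chain rule gives

$$\beta_jH(S)=I(U_1,\dots,U_n;T_j\mid T_{\le j-1})\le H(T_j\mid T_{\le j-1}).\qquad\square$$

**Lemma 2.** *The minimum of $\phi_0(0)$ over all tables is $\sigma$. If $g$ is rational, a rational table attains it.*

*Proof.* For a step from $p$ to $p'$, monotonicity of $\psi$ and of $\phi=\psi+g$ is equivalent to

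$$\psi(p)\ge\psi(p')+(g(p')-g(p))_+ . \tag{3}$$

Summing along a path shows that its value is at most $\phi(p_0)\le\phi_0(0)$. Conversely, let $\psi(p)$ be the largest rise of a path starting at $p$, and put $\phi=\psi+g$. Then (3) holds, and $\phi_0(0)$ is the value of a path. $\square$

**Lemma 3.** *For a ramp schedule, $\sigma$ equals (1).*

*Proof.* The $i$-th sum in (1) is the value of the path $(0,i),\dots,(m,i)$.

Now take any path. Its points with $i<z_j$ form an initial segment, its points with $i\ge k_j$ form a final segment, and $g$ vanishes on both. If no other points remain, its value is zero. Otherwise they run from some $(j,i)$ to some $(j',i')$, and the value is

$$\frac1{L_j}+\sum_{l=j+1}^{j'}\Bigl(\frac1{L_l}-\frac1{L_{l-1}}\Bigr)_+ . \tag{4}$$

For $j\le l\le j'$ we have $z_l\le z_j\le i\le i'<k_{j'}\le k_l$, so $g_l(i)=1/L_l$. Also $g_j(i)\le\sum_{l\le j}(g_l(i)-g_{l-1}(i))_+$. Hence (4) is at most the $i$-th sum in (1). $\square$

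*Proof of Theorem 1:* Combine Lemmas 1–3 with $H(SK)\ge H(T_{\le m})=\sum_jH(T_j\mid T_{\le j-1})$. $\square$

### C. Optimal Construction

We show that every rational table of a ramp schedule comes from a linear scheme. A share will be the value of a vector of polynomials at one point. At stage $j$, a secret of $N$ symbols is carried by $N/L_j$ of these polynomials, and the others are spare randomness. When the ramp widens or narrows, the same secret must be moved to fewer or more polynomials by operations that each participant performs alone. Widening and narrowing use two different descriptions of a ramp scheme, and Lemma 4(iii) translates between them.

Let $\mathcal F_e$ be the space of polynomials over $\mathbb F_q$ of degree less than $e$, with $\mathcal F_0=\{0\}$. Let $R=\mathbb F_q[x]/(x^N)$, whose elements we represent in $\mathcal F_N$. Suppose $N=aL$. For $b\in R^a$ and $f\in\mathbb F_q[x]^a$, put $b\cdot f=\sum_\nu b_\nu f_\nu\in R$. We call $b$ *normal* if $f\mapsto b\cdot f$ is a bijection from $\mathcal F_L^a$ to $R$. Equivalently, the elements $x^lb_\nu$ with $0\le l<L$ and $1\le\nu\le a$ form a basis of $R$.

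**Lemma 4.** *Let $N=aL$.*

*(i) A uniformly random $b\in R^a$ is normal with probability at least $1-N/q$.*

*(ii) For normal $b$, there is an $a\times a$ polynomial matrix $M_b=x^LI+(\text{terms of lower degree})$ with $b\cdot(M_bf)=0$ for all $f$.*

*(iii) There is an involution $b\mapsto b^*$ of $R^a$, and for each normal $b$ an $a\times a$ polynomial matrix $G_b$, with the following properties. For $1\le e\le a$, the leading $e\times e$ minor of $G_b$ is monic of degree $e(N-L)$ and divisible by $x^{N(e-1)}$. In particular, $\det G_b=x^{N(a-1)}$. For all $z\ge0$ and $s\in R$, multiplication by $G_b$ is a bijection*

$$\{f\in\mathcal F_{z+L}^a: b\cdot f=s\}\ \longrightarrow\ \{h\in\mathcal F_{z+N}^a: h\equiv s\,b^* \bmod x^N\}. \tag{5}$$

*Proof.* (i) The determinant of the $N$ vectors $x^lb_\nu$ is a polynomial of degree at most $N$ in the coefficients of $b$. It is nonzero at $b_\nu=x^{(\nu-1)L}$. The Schwartz–Zippel lemma gives the claim.

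(ii) Write $x^Lb_\nu=b\cdot f^{(\nu)}$ with $f^{(\nu)}\in\mathcal F_L^a$, and subtract $f^{(\nu)}$ from the $\nu$-th column of $x^LI$.

(iii) Let $\langle u,v\rangle$ be the coefficient of $x^{N-1}$ in $uv$. This is a nondegenerate bilinear form on $R$. For normal $b$ there is therefore a unique $c\in R^a$ with

$$\langle c_\mu,x^lb_\nu\rangle=\mathbf 1[\mu=\nu\text{ and }l=L-1]\qquad(0\le l<L). \tag{6}$$

Arrange the numbers $\langle x^{l'}c_\mu,x^lb_\nu\rangle$ in blocks indexed by $0\le l,l'<L$. The blocks with $l+l'<L-1$ vanish, and those with $l+l'=L-1$ are identity matrices. So this matrix is nonsingular, and $c$ is normal. Condition (6) is symmetric in $b$ and $c$. Setting $b^*=c$ for normal $b$, and $b^*=b$ otherwise, thus defines an involution.

Let the $(\mu,\nu)$ entry of $G_b$ be $c_\mu b_\nu\bmod x^N$. By (6), $G_b=x^{N-L}I+(\text{terms of lower degree})$, so its leading minors are monic of the stated degrees. Moreover, $G_b=cb^{\mathsf T}+x^NG'$ for a polynomial matrix $G'$. Expand an $e\times e$ minor by linearity in its columns. Terms using two columns of $cb^{\mathsf T}$ vanish, and the others are divisible by $x^{N(e-1)}$. Since $a(N-L)=N(a-1)$, we obtain $\det G_b=x^{N(a-1)}$.

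If $f$ lies in the left set of (5), then $G_bf$ has degree less than $z+N$ and $G_bf\equiv(b\cdot f)\,c \bmod x^N$. So $G_bf$ lies in the right set. The map is injective, and both sets have $q^{az}$ elements. $\square$

Fix a ramp schedule and a rational table. Choose a common multiple $N$ of $L_0,\dots,L_m$ such that all $N\phi_j(i)$ are integers, and a prime power $q>n+(m+1)N$. Put $a_j=N/L_j$, $w=N\phi_0(0)$, and

$$y_j(i)=N\phi_j(i)-a_j\mathbf 1[i<k_j]=N\psi_j(i)-a_j\mathbf 1[i<z_j].$$

The first expression shows $y_j(i-1)\ge y_j(i)$ for $i\ne k_j$, and the second shows it for $i\ne z_j$. As $z_j\ne k_j$, the sequence $y_j$ is nonincreasing. Also $y_j(n-1)=N\psi_j(n-1)\ge0$ and $y_j(0)\le w-a_j$. Hence there is a multiset $\Delta_j$ of $w-a_j$ integers in $\{0,\dots,n\}$ of which exactly $y_j(i)$ exceed $i$, for each $0\le i<n$.

Write $\mathcal F_\Delta=\prod_{e\in\Delta}\mathcal F_e$, and define

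$$V_j=\mathcal F_{k_j}^{a_j}\times\mathcal F_{\Delta_j}\subset\mathbb F_q[x]^w .$$

Then $\dim V_j=N\sum_i\phi_j(i)$. Given a normal $b_j\in R^{a_j}$, define the surjection $\pi_j:V_j\to R$ by $\pi_j(f,p)=b_j\cdot f$.

**Lemma 5.** *There are normal $b_0,\dots,b_m$ and $w\times w$ matrices $E_1,\dots,E_m$ over $\mathbb F_q[x,x^{-1}]$ such that $E_jV_j\subset V_{j-1}$, $\pi_{j-1}(E_jv)=\pi_j(v)$ for $v\in V_j$, and $\det E_j$ is a nonzero polynomial of degree at most $N$.*

*Proof.* In the step from $j-1$ to $j$, unprimed symbols refer to stage $j-1$ and primed symbols to stage $j$. Choose $b_0$ uniformly, and obtain $b'$ from $b$ as follows.

- *Case 1: $k'\le z$.* Choose $b'$ uniformly.
- *Case 2: $z<k'$ and $a'\le a$.* Let $b'$ consist of the first $a'$ entries of $b$.
- *Case 3: $z<k'$ and $a'>a$.* Append $a'-a$ independent uniform entries to $b^*$, and let $b'$ be the image of the result under $*$.

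Since $*$ is a bijection, each $b_j$ is uniform on $R^{a_j}$. By Lemma 4(i) and $q>(m+1)N$, some outcome makes all of them normal. Fix such an outcome.

Monotonicity of the table in $j$ says that

$$y'(i)+a'\mathbf 1[i<k']\le y(i)+a\mathbf 1[i<k], \tag{7}$$

$$y'(i)+a'\mathbf 1[i<z']\le y(i)+a\mathbf 1[i<z]. \tag{8}$$

For multisets of equal size, write $\Lambda'\preceq\Lambda$ if, for every $i\ge0$, $\Lambda'$ has at most as many elements exceeding $i$ as $\Lambda$ has. Sorting both shows that a permutation of coordinates then maps $\mathcal F_{\Lambda'}$ into $\mathcal F_\Lambda$. We write $\{e\}^a$ for $a$ copies of $e$, and take unions with multiplicity. In each case we now describe the image of $(f',p')\in V'$ under $E=E_j$.

*Case 1.* Using (7) for $i<z$ and (8) for $i\ge z$ gives

$$y'(i)+a'\mathbf 1[i<k']\le y(i)+a\mathbf 1[i<z].$$

Thus $\{k'\}^{a'}\cup\Delta'\preceq\{z\}^a\cup\Delta$, and a fixed permutation turns $(f',p')$ into some $(u,p)\in\mathcal F_z^a\times\mathcal F_\Delta$. As $b$ is normal, there is an $a\times a'$ matrix $Q$ with entries in $\mathcal F_L$ such that $b\cdot(Qf')=b'\cdot f'$ for all $f'$. Set

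$$E(f',p')=(M_bu+Qf',\ p).$$

The first component has degree less than $L+z=k$, and its product with $b$ is $b'\cdot f'$. The first $a$ rows of $E$ have degree at most $L$, and the other rows are constant. The coefficients of $x^L$ in the first $a$ rows, together with the constant rows, form a permutation matrix. So $\det E$ has degree exactly $aL=N$.

*Case 2.* Using (7) for $i<z$ and (8) for $i\ge z$ gives

$$y'(i)\le y(i)+(a-a')\mathbf 1[i<z].$$

Thus $\Delta'\preceq\{z\}^{a-a'}\cup\Delta$, and a fixed permutation turns $p'$ into some $(u,p)\in\mathcal F_z^{a-a'}\times\mathcal F_\Delta$. Set

$$E(f',p')=\bigl((f',0)+M_b(0,u),\ p\bigr).$$

The first component has degree less than $k$. Its product with $b$ is $b'\cdot f'$, because $b'$ is the initial part of $b$. Up to sign, $\det E$ is the lower right $(a-a')\times(a-a')$ minor of $M_b$. This is monic of degree $(a-a')L\le N$.

*Case 3.* Using (7) for $i<k'$ and (8) for $i\ge k'$ gives

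$$y'(i)+(a'-a)\mathbf 1[i<k']\le y(i).$$

Thus $\{k'\}^{a'-a}\cup\Delta'\preceq\Delta$. Let $u$ consist of the last $a'-a$ entries of $f'$. A fixed permutation turns $(u,p')$ into some $p\in\mathcal F_\Delta$. Let $h$ consist of the first $a$ entries of $G_{b'}f'$, and set

$$E(f',p')=(G_b^{-1}h,\ p).$$

The entries of $E$ lie in $\mathbb F_q[x,x^{-1}]$, since $\det G_b$ is a power of $x$. Put $s=b'\cdot f'$. The first $a$ entries of $(b')^*$ form $b^*$, and $z'\le z$. So (5) for $b'$ shows that $h\in\mathcal F_{z+N}^a$ and $h\equiv sb^*\bmod x^N$. Then (5) for $b$ shows that $G_b^{-1}h\in\mathcal F_k^a$ and $b\cdot(G_b^{-1}h)=s$. Up to sign, $\det E$ is the leading $a\times a$ minor of $G_{b'}$ divided by $x^{N(a-1)}$. By Lemma 4(iii), this is a nonzero polynomial of degree $N-aL'$. $\square$

Since $q>n+mN$, there are distinct nonzero $x_1,\dots,x_n\in\mathbb F_q$ at which no $\det E_j$ vanishes. Let $C_j$ be a linear complement of $E_j(\ker\pi_j)$ in $\ker\pi_{j-1}$. By Lemma 5, $E_j$ is injective and $E_jV_j\cap\ker\pi_{j-1}=E_j(\ker\pi_j)$. Counting dimensions gives

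$$V_{j-1}=E_jV_j\oplus C_j,\qquad \dim C_j=N\beta_j. \tag{9}$$

All these choices are public. The scheme is as follows.

a) *Initialize.* $TA$ picks independent uniform $t_j\in C_j$ and sets $sk=(t_1,\dots,t_m)$.

b) *Share.* The secret $s$ is uniform in $R$. The dealer picks $v_m$ uniformly in $\pi_m^{-1}(s)$ and computes $v_{j-1}=E_jv_j+t_j$ for $j=m,\dots,1$. The share of $P_r$ is $v_0(x_r)\in\mathbb F_q^w$.

c) *Extract.* The $j$-th time-signal is $t_j$.

d) *Reconstruct.* On receiving $t_j$, participant $P_r$ computes

$$v_j(x_r)=E_j(x_r)^{-1}\bigl(v_{j-1}(x_r)-t_j(x_r)\bigr).$$

Any $k_j$ participants interpolate the first $a_j$ entries $f$ of $v_j$ and output $b_j\cdot f$.

**Theorem 2.** *For every ramp schedule and every rational table, this scheme realizes the schedule, with*

$$H(U_r)=\phi_0(0)H(S),\qquad H(T_j)=\beta_jH(S),\qquad H(SK)=\sum_j\beta_jH(S).$$

*In particular, the minimum of $\max_rH(U_r)/H(S)$ over all schemes realizing a ramp schedule is (1).*

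*Proof.* By (9) and downward induction, $v_j$ is uniform on $V_j$, is independent of $(t_1,\dots,t_j)$, and satisfies $\pi_j(v_j)=s$. Given $t_1,\dots,t_j$, the values $v_0(x_r)$ and $v_j(x_r)$ determine each other. Therefore

$$H(S\mid U_X,T_{\le j})=\log q\cdot\dim\pi_j\bigl(\{v\in V_j: v(x_r)=0\text{ for all }r\in X\}\bigr).$$

The image on the right is $\omega\,\{b_j\cdot f: f\in\mathcal F_e^{a_j}\}$, where $\omega=\prod_{r\in X}(x-x_r)$ and $e=(k_j-|X|)_+$. Now $\omega$ is a unit of $R$, and $b_j$ is normal. So the dimension is $a_j\min\{L_j,e\}=N(1-\Phi_j(|X|))$. As $H(S)=N\log q$, this proves (2).

All elements of $\Delta_0$ are positive, because $y_0(0)=w-a_0$. Hence each share is uniform on $\mathbb F_q^w$. The other two sizes follow from (9). For the last assertion, take the table of Lemma 2 and compare with Theorem 1. $\square$

A feasible system of linear inequalities with rational coefficients has a rational solution. So, for a ramp schedule, rational bounds on $\max_rH(U_r)/H(S)$, on each $H(T_j)/H(S)$ and on $H(SK)/H(S)$ can be met by a scheme exactly when they can be met by a table.

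### D. Redundancy and Signal-Size

**Theorem 3.** *Consider a ramp schedule, and let $L=\min_jL_j$.*

*(i) We have $1/L\le\sigma\le2/(L+1)$. For every $L\ge2$, a schedule with $n=2L-1$ and $m=2L-2$ attains the upper bound.*

*(ii) Let $m=1$, and let $\alpha,\beta$ be rational. A realizing scheme with all $H(U_r)\le\alpha H(S)$ and $H(T_1)\le\beta H(S)$ exists if and only if $\alpha\ge1/L$ and*

$$\beta\ \ge\ \sum_{i=0}^{n-1}\bigl(g_0(i)-g_1(i)\bigr)_+ +(z_0-k_1)_+\Bigl(\frac1{L_0}+\frac1{L_1}-\alpha\Bigr)_+ . \tag{10}$$

*Proof.* (i) A one-point path gives $\sigma\ge1/L$.

For the upper bound, consider (4), and let $L'$ be the minimum of $L_j,\dots,L_{j'}$. Split each decrease of the width into unit decreases from $e+1$ to $e$. Each has $e\ge L'$ and contributes $1/(e(e+1))$. Since $L_{l-1}-L_l\le k_{l-1}-k_l$ and $k_{j'}>z_j$, there are at most $k_j-k_{j'}\le L_j-1$ unit decreases.

Each $e$ with $L'\le e<L_j$ occurs at least once. One occurrence of each, together with the term $1/L_j$, contributes $1/L'$. At most $L'-1$ unit decreases remain, so (4) is at most

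$$\frac1{L'}+\frac{L'-1}{L'(L'+1)}=\frac2{L'+1}\le\frac2{L+1}.$$

For equality, start from $(z_0,k_0)=(L-1,2L-1)$. Lower $z$ and $k$ alternately by one, beginning with $z$, until $(0,L)$ is reached. Then $g_j(L-1)$ alternates between $1/L$ and $1/(L+1)$, and it increases $L-1$ times. The sum in (1) for $i=L-1$ is $2/(L+1)$.

(ii) Take a table with $\phi_0(0)\le\alpha$. Then $\alpha\ge\sigma\ge1/L$. Monotonicity of $\phi$ and $\psi$ gives $\phi_0(i)-\phi_1(i)\ge(g_0(i)-g_1(i))_+$ for all $i$. For $k_1\le i<z_0$, both $g_0(i)$ and $g_1(i)$ vanish, and

$$\phi_0(i)\ge\phi_0(z_0)\ge\frac1{L_0},\qquad \phi_1(i)=\psi_1(i)\le\psi_1(k_1-1)\le\alpha-\frac1{L_1}.$$

Summing over $i$ and applying Theorem 1 proves that (10) is necessary.

Conversely, put $\alpha'=1/L$ if $z_0\le k_1$, and $\alpha'=\min\{\alpha,1/L_0+1/L_1\}$ otherwise. Define

$$\phi_0(i)=\frac{\mathbf 1[i<k_0]}{L_0}+\Bigl(\alpha'-\frac1{L_0}\Bigr)\mathbf 1[i<k_1],$$

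$$\phi_1(i)=\frac{\mathbf 1[i<k_1]}{L_1}+\Bigl(\alpha'-\frac1{L_1}\Bigr)\mathbf 1[i<z_0],$$

and $\psi_j=\phi_j-g_j$. These four sequences are nonnegative and nonincreasing, and $\phi_0(0)=\alpha'\le\alpha$. Comparing $i$ with $z_0$ and $k_1$ gives

$$\phi_0(i)-\phi_1(i)=(g_0(i)-g_1(i))_+ +\Bigl(\frac1{L_0}+\frac1{L_1}-\alpha'\Bigr)\mathbf 1[k_1\le i<z_0].$$

Hence $\phi_0\ge\phi_1$ and $\psi_0\ge\psi_1$, and $\beta_1$ equals the right side of (10). Apply Theorem 2. $\square$

**Remark 2.** For $L_0=L_1=1$, (10) is the known trade-off [7], [8], and at $\alpha=1$ it is the bound $\beta\ge k_0-k_1$ of [5].

**Remark 3.** The redundancy in (i) depends on prescribing the partial information, as in [4]. Suppose that we require only privacy for $z_j$ participants and recovery by $k_j$. Then the ramps from $z_j$ to $z_j+L$ may be used, and (1) gives the ratio $1/L$.

## III. Timed-Release Secret Sharing Scheme beyond Ramps

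### A. The Schedule

Let $d\ge2$ divide $n$, and split $\{1,\dots,n\}$ into blocks of $d$ consecutive numbers. List the numbers $1,\dots,n-1$ block by block, from the last block to the first, and in increasing order within each block. For $n=9$ and $d=3$ the list is $7,8,4,5,6,1,2,3$.

Let $m=n-1$, let $A_j$ be the set of the first $j$ numbers in the list, and define

$$\Phi_j(i)=\frac{i+\mathbf 1[i\in A_j]}{n}. \tag{11}$$

This is a schedule. Initially $i$ participants know a fraction $i/n$ of the secret, and each signal gives a further $1/n$ to the coalitions of one size. We have

$$n\,g_j(i)=1+\mathbf 1[i+1\in A_j]-\mathbf 1[i\in A_j]. \tag{12}$$

### B. Lower Bounds and Constructions

**Theorem 4.** *The schedule (11) has the following properties.*

*(i) Every scheme realizing it satisfies $H(U_r)\ge(1-1/d)H(S)$ for every $r$.*

*(ii) Shannon-type inequalities cannot prove a lower bound on share-size above $(3d+1)H(S)/n$. More precisely, there is a polymatroid on $S,SK,T_1,\dots,T_m,U_1,\dots,U_n$ satisfying all the entropy constraints of Definitions 2 and 3, in which $S$ has rank $1$ and each share has rank at most $(3d+1)/n$.*

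*(iii) Each single stage $\Phi_j$ is realized, without time-signals, by a scheme with $H(U_r)\le4H(S)/n$ for all $r$.*

*(iv) This schedule, like every schedule with rational values, is realized by a scheme with $H(U_r)=H(S)$ for all $r$.*

We first prove three lemmas.

**Lemma 6.** *Suppose that a scheme realizes (11), and that $p\in A_j$ and $p+1\notin A_j$ for some $j$. Then $I(U_r;U_{r'}\mid U_X)\ge H(S)/n$ whenever $|X|=p$ and $r,r'$ are distinct indices outside $X$.*

*Proof.* Put $Z=T_{\le j}$. By (2) and (11),

$$I(S;U_X,U_r)=I(S;U_X,Z)=I(S;U_X,U_r,Z)=\frac{p+1}{n}H(S).$$

Thus $I(S;Z\mid U_X,U_r)=I(S;U_r\mid U_X,Z)=0$.

Let $W$ be the conditional distribution of $S$ given $(U_X,Z)$, regarded as a random variable. By these two conditional independences, $W$ is almost surely equal to the conditional distribution of $S$ given $(U_X,U_r,Z)$, and hence to that given $(U_X,U_r)$. So $W$ is a function of $(U_X,U_r)$. In the same way, it is a function of $(U_X,U_{r'})$.

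The conditional distribution of $S$ given $(U_X,W)$ is $W$ itself, so $H(S\mid U_X,W)=H(S\mid U_X,Z)$. Therefore

$$I(U_r;U_{r'}\mid U_X)\ge H(W\mid U_X)\ge I(S;W\mid U_X)=I(S;Z\mid U_X)=\frac{H(S)}n.\qquad\square$$

**Lemma 7.** *For any schedule and any table, there is a polymatroid satisfying the entropy constraints of Definitions 2 and 3, in which $S$ has rank $1$ and each share has rank $\phi_0(0)$.*

*Proof.* For a set $Y$ of variables, let $i$ be the number of shares in $Y$. Let $j$ be the largest index of a time-signal in $Y$, where $SK$ counts as a signal of index $m$, and $j=0$ if there is none. With $K=n\phi_0(0)$, define

$$\rho(Y)=\begin{cases}Kj+\sum_{l<i}\phi_j(l), & S\notin Y,\\[2pt] Kj+1+\sum_{l<i}\psi_j(l), & S\in Y.\end{cases}$$

Both expressions are nondecreasing in $j$. Adding a share increases $\rho$ by $\phi_j(i)$ if $S\notin Y$, and by $\psi_j(i)\le\phi_j(i)$ if $S\in Y$. Adding $S$ increases it by $1-\Phi_j(i)$. These increments are nonnegative, and they do not grow when $Y$ is enlarged. So $\rho$ is monotone, and for distinct $y,y'\notin Y$,

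$$\rho(Y\cup\{y\})+\rho(Y\cup\{y'\})\ge\rho(Y)+\rho(Y\cup\{y,y'\})$$

whenever one of $y,y'$ is a share or $S$. If both are signals, the last term equals one of the terms on the left, and the inequality follows from monotonicity. As $\rho(\emptyset)=0$, $\rho$ is a polymatroid.

The increment of $S$ gives (2), and it also shows that $S$ is independent of $SK$. Adding a time-signal to $SK$ does not change the rank. $\square$

**Lemma 8.** *For the schedule (11), $\sigma\le(3d+1)/n$.*

*Proof.* The points of a path with $i=n-1\in A_j$ form a final segment on which $g=0$. They add nothing to the value, so we discard them.

For $j\ge1$, let $\{\lambda_j+1,\dots,\lambda_j+d\}$ be the block containing the $j$-th number of the list. Put $\eta=ng-1$. By (12), $|\eta|\le1$, and $\eta$ vanishes at a remaining point $(j,i)$ unless $j\ge1$ and $0\le i-\lambda_j\le d$.

Along the path, $i-\lambda_j$ grows by $1$ at each step in $i$, and by $d$ whenever $\lambda_j$ changes. Each value of $\lambda_j$ occurs for at most $d$ indices $j$. So the points with $j\ge1$ and $0\le i-\lambda_j\le d$ form a segment with at most $d$ steps in $i$ and at most $2d-1$ steps in $j$. This segment has at most $3d$ points.

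Finally, $(\eta'-\eta)_+\le(\eta')_++(-\eta)_+$. Hence $n$ times the value of the path is at most $1+\sum_l|\eta(p_l)|\le1+3d$. $\square$

*Proof of Theorem 4:* (i) By relabeling, take $r=1$. The chain rule gives

$$H(U_1)=\sum_{p=0}^{n-2}I(U_1;U_{p+2}\mid U_2,\dots,U_{p+1})+H(U_1\mid U_2,\dots,U_n).$$

If $p\le n-2$ is not a multiple of $d$, then $p$ precedes $p+1$ in the list, and Lemma 6 applies to the $p$-th term. There are $n-n/d-1$ such $p$. The last term is at least $I(S;U_1\mid U_2,\dots,U_n)=H(S)/n$. Altogether, $H(U_1)\ge(1-1/d)H(S)$.

(ii) Combine Lemmas 2, 7 and 8.

(iii) The set $A_j$ consists of at most two maximal intervals. If there are two, the upper one ends at $n-1$. By (12), $ng_j$ takes the value $2$ at most twice, and its support is a union of at most two intervals. So $ng_j$ is a sum of at most four indicator functions of intervals, whose lengths add up to $n$.

Split a uniform secret of $n$ field symbols into pieces of these lengths. Share the piece for the interval $z\le i<k$ by an independent $(k,k-z,n)$ ramp scheme, which uses one symbol per share. The amounts of information about the pieces add up to $\Phi_j(|X|)H(S)$.

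(iv) Let $N'$ be a common denominator of the values $\Phi_j(i)$, and take a uniform secret of $N'$ symbols of a large field. Assign to its $l$-th symbol the thresholds $k_j^{(l)}=\min\{i:N'\Phi_j(i)\ge l\}$, which are nonincreasing in $j$.

Share each symbol independently by Theorem 2, with all widths equal to $1$, $N=1$, and the table given by $\phi_j(i)=\mathbf 1[i<k_j^{(l)}]$. This uses one symbol per share for each $l$. At stage $j$, a coalition $X$ recovers exactly $N'\Phi_j(|X|)$ symbols and learns nothing about the others. $\square$

## IV. Concluding Remarks

We have determined the sizes of shares, time-signals and keys for every ramp schedule. Timed release without redundancy extends from the threshold schemes of [5] to all ramps with one time-signal. With several signals the share-size can grow by the factor $2L/(L+1)$, and by no more. For general schedules it can grow by a factor linear in $n$, and Shannon-type inequalities can miss almost all of this growth.

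Two questions remain open. The first is the optimal share-size of an arbitrary schedule, which by Theorem 4 cannot be found from Shannon-type inequalities alone. The second is how the bound of Theorem 4(i) degrades when (2) holds only approximately, since the proof of Lemma 6 uses exact conditional independence.
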